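# CLASS SEPARATION IN MCR², ONE AXIS AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximal Coding Rate Reduction (MCR²) is designed to place different classes in orthogonal subspaces. A recent landscape analysis proves that, when the class ranks sum to at most the feature dimension, every local maximiser has this structure and every nonorthogonal critical point is a strict saddle. Its proof derives a commutation relation from stationarity, establishes a rank lemma by whitening, and diagonalises two matrices simultaneously. We give a proof that needs none of these steps. We turn one principal axis of one class towards a vector perpendicular to all the other axes, and evaluate the objective by the rank-one determinant formula. The resulting identity gives class orthogonality, the strict-saddle property, and the exact gain and curvature formulas. It also shows that the gain formula does not require a critical point.

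## 1 INTRODUCTION

MCR² learns a representation by increasing the coding rate of the whole dataset relative to the coding rates of its classes (Yu et al., 2020). Its global optima separate the classes orthogonally under suitable dimension conditions. Since training uses local methods, one would like the same guarantee at local optima. For a Frobenius-regularised objective, Wang et al. (2024) describe the local maximisers and saddles, and Wang et al. (2026) prove local error bounds.

Anonymous (2026) treats the objective with unit-norm features. The main result of that paper, its Theorem 1 and Corollary 1, excludes nonorthogonal local maximisers under a rank budget by rotating a whole class. Most of the proof is spent finding a direction that is an eigenvector of two second-moment matrices at once, and a second direction that no sample uses. Stationarity is needed to find both.

We show that weaker choices suffice. The first direction need only be an eigenvector for its own class, and the second need not be perpendicular to the first. Such directions exist by counting dimensions.

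The ingredients have precedents. Class rotations and the form of the gain are due to Anonymous (2026). Replacing one vector by a direction of least interference from the others is the greedy step of interference avoidance (Rose et al., 2002), and rank-one determinant updates underlie exchange algorithms for optimal design (Fedorov, 1972). Benedetto & Fickus (2003) prove an analogous orthogonality result for the frame potential of at most $d$ unit vectors in dimension $d$. Our observation is that a one-vector move, applied to a principal axis, is realised by a rigid rotation of the whole class. This gives the following results:

- **One identity for the whole theorem.** A single formula yields orthogonality of local maximisers, including under prescribed rank bounds, and positive curvature at nonorthogonal critical points.
- **No stationarity assumption in the gain formula.** The formula holds at every nonorthogonal rank-deficient configuration.
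- **Separation by finitely many rotations.** Under the rank budget, fewer than $d$ improving plane rotations make all classes orthogonal.

Section 2 states the results and compares the proofs. Appendix A contains the complete proof of the main result.

## 2 LANDSCAPE UNDER A RANK BUDGET

### 2.1 PRELIMINARIES

Let $\mathbf Z=[\mathbf Z_1,\dots,\mathbf Z_K]\in\mathbb R^{d\times m}$, where $K,d\ge2$ and the block $\mathbf Z_k$ holds the $m_k\ge1$ features of class $k$. Put $p_k=m_k/m$ and $r_k=\operatorname{rank}\mathbf Z_k$. For any $\alpha=d/(m\epsilon^2)>0$, the problem is to maximise

$$
F(\mathbf Z)=\frac12\log\det\big(\mathbf I+\alpha\mathbf Z\mathbf Z^\top\big)-\sum_{k=1}^K\frac{p_k}{2}\log\det\Big(\mathbf I+\frac{\alpha}{p_k}\mathbf Z_k\mathbf Z_k^\top\Big) \tag{1}
$$

over *feasible* matrices, meaning those with unit columns. We call $\mathbf Z$ *nonorthogonal* if $\mathbf Z_k^\top\mathbf Z_\ell\ne0$ for some $k\ne\ell$. Critical points are Riemannian critical points on this product of spheres. A *strict saddle* is a critical point at which the Riemannian Hessian has a positive direction.

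For orthonormal $\mathbf u,\mathbf v$, let $\mathbf Q(t)$ rotate their plane through the angle $t$ from $\mathbf u$ towards $\mathbf v$, and fix its orthogonal complement. The *rotation of class $j$* in this plane is the path

$$
\mathbf Z_j(t)=\mathbf Q(t)\mathbf Z_j,\qquad \mathbf Z_k(t)=\mathbf Z_k\quad(k\ne j). \tag{2}
$$

It preserves every within-class Gram matrix $\mathbf Z_k^\top\mathbf Z_k$, hence all sample norms, class ranks and class singular values. The path is therefore feasible, and only the first term of (1) varies along it.

### 2.2 ONE ROTATION EXCLUDES NONORTHOGONAL OPTIMA

**Theorem 1 (Exact gain from turning one axis).** *Let $\mathbf Z$ be feasible and nonorthogonal. Suppose that $\operatorname{rank}\mathbf Z<d$ or that $\sum_k r_k\le d$. Then there are a class rotation (2), numbers $0<\mu<\lambda$, and an angle $\theta\in[0,\pi/2)$ such that, for all real $t$,*

$$
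F(\mathbf Z(t))-F(\mathbf Z)=\frac12\log\frac{1+q\sin^2(\theta+t)}{1+q\sin^2\theta},
\qquad q=\frac{\alpha^2\mu(\lambda-\mu)}{1+\alpha\lambda}>0. \tag{3}
$$

*If $\operatorname{rank}\mathbf Z<d$, or if $\mathbf Z$ is critical, one can take $\theta=0$. In that case*

$$
F(\mathbf Z(t))-F(\mathbf Z)=\frac12\log\big(1+q\sin^2t\big),
\qquad \frac{d^2}{dt^2}F(\mathbf Z(t))\Big|_{t=0}=q>0. \tag{4}
$$

Theorem 1 of Anonymous (2026) is the case in which $\mathbf Z$ is both rank deficient and critical. The next statement is Corollary 1 of that paper, together with its rank-constrained extension.

**Corollary 1 (Separation at local maximisers).** *Let $\mathbf Z$ be feasible with $\sum_k r_k\le d$. If $\mathbf Z$ is a local maximiser, its classes are mutually orthogonal. If $\mathbf Z$ is critical and nonorthogonal, it is a strict saddle. Orthogonality also holds at every local maximiser subject to additional constraints $r_k\le d_k$ with $\sum_k d_k\le d$.*

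The bound $d$ cannot be replaced by $d+1$. With $d+1$ singleton classes, a maximiser exists by compactness, and its classes cannot be orthogonal.

**Proof roadmap.** The classes have $\sum_k r_k$ principal axes in total. Set aside one that overlaps another class. Under the budget at most $d-1$ axes remain, so they have a common normal. Rotating the chosen axis towards this normal fixes the other axes of its class. Only one rank-one term of $\mathbf Z\mathbf Z^\top$ moves, and its effect on the determinant is (3).

Repeating the move gives a further consequence, proved in Appendix B.

**Corollary 2 (Finitely many rotations suffice).** *From any feasible $\mathbf Z$ with $\sum_k r_k\le d$, a configuration with orthogonal classes can be reached by at most $\sum_k r_k-\max_k r_k$ rotations of the form (2), with $F$ strictly increasing along each.*

### 2.3 WHAT THE ARGUMENT REMOVES

Anonymous (2026) gives two proofs, which Table 1 compares with ours.

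**Table 1:** Scope and ingredients of the three proofs.

| Proof | Conclusions | Ingredients |
|---|---|---|
| Anonymous (2026), Appendix A | Orthogonality, strict saddles, exact gain at critical points | Commutation lemma from the derivative of $\log\det$; rank lemma by whitening and projectors; simultaneous diagonalisation; a block determinant |
| Anonymous (2026), Appendix C | Orthogonality only | Subadditivity of $\log\det$ with its equality case; concavity of $\log\det$; lifting a Gram path by polar decomposition and matrix square roots |
| This paper | Orthogonality, strict saddles, exact gain without stationarity | Spectral theorem for each class; a dimension count; a rank-one determinant |

The earlier rank lemma is needed because the budget alone does not provide an unused direction. Two oblique lines in $\mathbb R^2$ already span the plane. Our rotation turns the first line towards the normal of the second, which is simply the case $\theta>0$ of (3).

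A related general tool is the local Lidskii theorem (Massey et al., 2016, Theorem 3.2), which describes local minimisers of strictly convex trace functions on unitary orbits. Its proof also passes through commutation, and its statement gives neither (4) nor the curvature at critical points. We do not use it.

**The meaning of $\mu$ and $\lambda$.** The earlier proof chooses $\mathbf u$ to be a common eigenvector of $\mathbf Z_j\mathbf Z_j^\top$ and $\mathbf Z\mathbf Z^\top$, with eigenvalues $\mu$ and $\lambda$. This is one of the choices that our construction allows, and it gives the same constants. Indeed, if $\theta=0$ and $\mathbf Z\mathbf Z^\top\mathbf u=\sigma\mathbf u$, the matrix $\mathbf M$ in (6) satisfies $\mathbf M\mathbf u=(1+\alpha(\sigma-\mu))\mathbf u$, so (7) gives $\lambda=\sigma$.

## 3 CONCLUSION

Class separation at local optima of MCR² follows from the fact that $d-1$ vectors in $\mathbb R^d$ have a common normal. Turning the remaining principal axis towards that normal preserves the geometry of every class and increases the total coding rate by an explicit amount. The separate results of Anonymous (2026) on optimal class spectra and on limited dimension are outside the scope of this paper.

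## A PROOF OF THEOREM 1 AND COROLLARY 1

### A.1 STEP 1: CHOOSING THE PLANE

*Proof of Theorem 1.* For each class $k$, choose an orthonormal basis of its column space consisting of eigenvectors of $\mathbf Z_k\mathbf Z_k^\top$. Call these vectors its *axes*. List the axes of all classes as $\mathbf x_1,\dots,\mathbf x_r$, where $r=\sum_k r_k$, with eigenvalues $\mu_a>0$. Then $\mathbf Z\mathbf Z^\top=\sum_a\mu_a\mathbf x_a\mathbf x_a^\top$. Since $\mathbf Z$ is nonorthogonal, we may number the axes so that $\mathbf x_1^\top\mathbf x_2\ne0$. Let $j$ be the class of $\mathbf x_1$, and put $\mu=\mu_1$.

Under either hypothesis, $\mathbf x_2,\dots,\mathbf x_r$ do not span $\mathbb R^d$. Choose a unit vector $\mathbf v$ perpendicular to them, with $\mathbf v^\top\mathbf x_1\ge0$. We have $\mathbf x_1\ne\mathbf v$ because $\mathbf x_1^\top\mathbf x_2\neq0$. Hence there is a unit vector $\mathbf u\perp\mathbf v$ with

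$$
\mathbf x_1=\cos\theta\,\mathbf u+\sin\theta\,\mathbf v,\qquad 0\le\theta<\pi/2,\qquad \mathbf u^\top\mathbf x_2\ne0. \tag{5}
$$

Rotate class $j$ from $\mathbf u$ towards $\mathbf v$. Its other axes are perpendicular to $\mathbf x_1$ and $\mathbf v$, which span the plane of rotation, so they stay fixed. Only $\mathbf x_1$ moves, to $\mathbf w=\cos(\theta+t)\,\mathbf u+\sin(\theta+t)\,\mathbf v$. Thus

$$
\mathbf I+\alpha\mathbf Z(t)\mathbf Z(t)^\top=\mathbf M+\alpha\mu\,\mathbf w\mathbf w^\top,
\qquad \mathbf M=\mathbf I+\alpha\sum_{a\ge2}\mu_a\mathbf x_a\mathbf x_a^\top. \tag{6}
$$

### A.2 STEP 2: EVALUATING THE DETERMINANT

We have $\mathbf M\succeq\mathbf I$ and $\mathbf M\mathbf v=\mathbf v$. Also $\mathbf u^\top\mathbf M\mathbf u>1$ by (5), so $\mathbf u$ has a nonzero component in an eigenspace of $\mathbf M$ with eigenvalue greater than one. Therefore $h=\mathbf u^\top\mathbf M^{-1}\mathbf u$ lies in $(0,1)$, and we can define $\lambda>\mu$ by

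$$
1/h=1+\alpha(\lambda-\mu). \tag{7}
$$

Using $\det(\mathbf I+\mathbf a\mathbf b^\top)=1+\mathbf b^\top\mathbf a$ and $\mathbf M^{-1}\mathbf v=\mathbf v$, we obtain

$$
\frac{\det(\mathbf M+\alpha\mu\,\mathbf w\mathbf w^\top)}{\det\mathbf M}
=1+\alpha\mu\,\mathbf w^\top\mathbf M^{-1}\mathbf w
=1+\alpha\mu h+\alpha\mu(1-h)\sin^2(\theta+t).
$$

This is a positive constant times $1+q\sin^2(\theta+t)$, where

$$
q=\frac{\alpha\mu(1/h-1)}{1/h+\alpha\mu}=\frac{\alpha^2\mu(\lambda-\mu)}{1+\alpha\lambda}.
$$

The class terms of (1) are constant along the path, so (3) follows.

If $\operatorname{rank}\mathbf Z<d$, choose $\mathbf v$ in Step 1 perpendicular to $\mathbf x_1$ as well, so that $\theta=0$. If $\mathbf Z$ is critical, the derivative of (3) at $t=0$ vanishes. This derivative is $q\sin\theta\cos\theta/(1+q\sin^2\theta)$, so again $\theta=0$. Finally, $\frac12\log(1+q\sin^2t)=\frac q2t^2+O(t^4)$, which gives (4). □

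### A.3 STEP 3: LOCAL MAXIMISERS AND STRICT SADDLES

*Proof of Corollary 1.* Suppose $\mathbf Z$ is nonorthogonal and $\sum_k r_k\le d$. By (3), $F(\mathbf Z(t))$ is strictly increasing on $[0,\pi/2-\theta]$. The path is feasible and preserves class ranks, so $\mathbf Z$ is not a local maximiser, with or without the constraints $r_k\le d_k$.

If $\mathbf Z$ is also critical, then (4) holds. At a critical point, the second derivative of $F$ along any smooth feasible path equals the Riemannian Hessian form evaluated on the initial velocity. That form takes the value $q>0$ on $\mathbf Z'(0)$, so $\mathbf Z$ is a strict saddle. □

## B PROOF OF COROLLARY 2

Fix a class of largest rank, and call an axis *isolated* if it is perpendicular to all the other axes. While the configuration is nonorthogonal, some two axes from different classes are not perpendicular. At least one of them lies outside the fixed class. Use it as $\mathbf x_1$ in Step 1 and rotate until $t=\pi/2-\theta$. By (3), the objective increases strictly throughout.

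This rotation replaces $\mathbf x_1$ by $\mathbf v$ and changes no other axis. The new list is a valid list of axes for the new configuration. In it, $\mathbf v$ is isolated and every previously isolated axis remains so. Each rotation therefore isolates a further axis outside the fixed class, and there are only $\sum_k r_k-\max_k r_k$ such axes. □
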